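# Pure Differential Privacy in Hybrid Quantum Learning without Quantum Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid quantum classifier can be made private by adding Gaussian noise to its input, and Ngo et al. (2026) showed that a depolarizing channel after the encoder lowers the failure probability $\delta$. Their depolarizing bounds treat the encoder as arbitrary post-processing. We ask what the encoder contributes by itself, and find that it removes $\delta$ altogether. If the encoded state has $N$ frequencies, then Gaussian noise of width $\sigma$ gives pure differential privacy with $\varepsilon=h_N\Delta/\sigma$, where $\Delta$ is the $\ell_2$ sensitivity and $h_N$ is the largest zero of the $N$-th Hermite polynomial. This holds for all weights and all measurements, and the constant is optimal for every $N$. For $n$ rotation gates the optimal constant is $h_{2^n}\sim2^{n/2+1}$, and it drops to exactly $\sqrt n$ when the linear layer has orthogonal rows. We also determine, asymptotically, the optimal privacy loss at every sensitivity and the further gain from depolarizing noise. The main tool is a sharp bound on the numerical range of a matrix in terms of its spectrum and self-commutator.

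## 1. Introduction

Most near-term Quantum Machine Learning (QML) models are hybrid. A classical layer computes angles from the input, a circuit encodes them in a quantum state, and a measurement returns a label. Differential Privacy (DP) limits what this label reveals about the input, and it also yields certificates of adversarial robustness (Lecuyer et al., 2019).

The `HYPER-Q` mechanism of Ngo et al. (2026) protects such a model with Gaussian input noise and a depolarizing channel of strength $\eta$. In dimension $d$, their Theorem 4.1 improves the $(\varepsilon,\delta)$ guarantee of the Gaussian stage to $(\varepsilon,\delta')$, where

$$\delta'=\big[(1-\eta)\delta-\eta(e^\varepsilon-1)/d\big]_+ .\tag{1}$$

At $\eta=0$ this gives no improvement, and the Gaussian mechanism alone has $\delta>0$ for every finite $\varepsilon$.

The positive $\delta$ comes from tests that accept only in a far tail of the Gaussian. An observer of the quantum state cannot run arbitrary tests on the noisy input, because every available amplitude is a finite sum of exponentials. On the other hand, the frequencies of these sums are trained, so they may be huge, tiny or nearly equal. This suggests a question: **does a noiseless encoder make the Gaussian mechanism purely private, uniformly in the weights, and if so with what $\varepsilon$?**

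**Contributions.** We answer this question for the architecture defined by Ngo et al.

**(i) Pure Privacy from the Encoder.** The noiseless model is $(h_N\Delta/\sigma,0)$-DP, and no smaller constant is valid (Theorem 4.1). For a single rotation gate, $\varepsilon=\Delta/\sigma$, as for Laplace noise of scale $\sigma$.

**(ii) Refined Privacy Analysis.** We sharpen the guarantee in two directions.

- Theorem 4.4 gives the optimal privacy loss at every ratio $\Delta/\sigma$. It is exact for $N\le3$, and in general its relative error is $O(\sqrt{\ln N/N})$.
- Theorem 4.5 shows that orthogonal weights reduce the optimal constant for $n$ rotation gates to $\sqrt n$. A condition number $\kappa$ costs a factor of at most $\sqrt{6\ln(2\kappa^2)}$.

**(iii) The Role of Depolarizing Noise.** For $0<\eta\le1/2$, the optimal constant has order $\min\{\sqrt d,\sqrt{\ln(d/\eta)}\}$. It is asymptotic to $\sqrt{2\ln(d/\eta)}$ when $\ln(1/\eta)=o(d)$ (Theorem 4.6).

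**(iv) A Sharp Matrix Inequality.** The numerical range of any $N\times N$ matrix $A$ lies within distance $\frac{h_N}{2}\sqrt{\lambda_{\max}(AA^\dagger-A^\dagger A)}$ of the convex hull of its spectrum, and this constant is attained (Lemma B.3 and the remark after it).

## 2. Preliminary

### 2.1 Quantum Information Basics

**States and Measurements.** A system of $n$ qubits has dimension $d=2^n$. A set of outcomes of a POVM corresponds to an *effect* $0\preceq E\preceq I$, and has probability $\operatorname{Tr}[E\rho]$ in the state $\rho$. Every effect occurs in the POVM $\{E,I-E\}$.

**Quantum Channels.** The depolarizing channel is $f^{(\eta)}_{\rm dep}(\rho)=(1-\eta)\rho+\eta I/d$, with $\eta\in[0,1]$.

### 2.2 Differential Privacy

Inputs $x,x'\in\mathbb R^{d_X}$ are adjacent if $\|x-x'\|_2\le\Delta$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]+\delta$ for all adjacent inputs and all $S$. The case $\delta=0$ is *pure* DP. We use the following normalization of metric privacy (Chatzikokolakis et al., 2013).

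**Definition 2.1 (Privacy Slope).** For a mechanism with input noise of width $\sigma$, the privacy slope $\Lambda(\mathcal M)$ is the least $\Lambda\ge0$ such that

$$\Pr[\mathcal M(x)\in S]\le e^{\Lambda\|x-x'\|_2/\sigma}\Pr[\mathcal M(x')\in S]\qquad\text{for all }x,x',S.$$

A mechanism with slope $\Lambda$ is $(\Lambda\Delta/\sigma,0)$-DP for every $\Delta$.

**Hermite Zeros.** Let $\mathrm{He}_0=1$ and $\mathrm{He}_{k+1}(z)=z\,\mathrm{He}_k(z)-\mathrm{He}_k'(z)$. These polynomials are orthogonal for the standard Gaussian weight. We write $h_N$ for the largest zero of $\mathrm{He}_N$, so that $h_2=1$ and $h_3=\sqrt3$. The sequence increases, satisfies $\sqrt{N-1}\le h_N\le2\sqrt{N-1}$, and has $h_N\sim2\sqrt N$ (Szegő, 1975, Chapter VI).

## 3. Related Works

**Differential Privacy in Classical Machine Learning.** Balle and Wang (2018) give the exact $(\varepsilon,\delta)$ curve of the Gaussian mechanism. Balle et al. (2019) amplify privacy through mixing Markov kernels, and Lin et al. (2025) convert approximate DP into pure DP by injecting further calibrated noise. We add no further noise, and our kernel need not mix uniformly: a rotation gate maps suitable inputs to orthogonal states.

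**Differential Privacy in Quantum Settings.** Pure guarantees are known for noisy channels (Zhou and Ying, 2017; Du et al., 2021; Hirche et al., 2023; Angrisani et al., 2023). These bounds diverge as the channel noise vanishes. Angrisani et al. (2022) observed that an encoding alone gives $(0,\delta)$-DP, with $\delta$ set by the overlap of adjacent states. Agyemang et al. (2026) state a pure guarantee for noise-free pure states in terms of Fisher information. However, for two distinct pure states some effect has probability zero on exactly one of them, so pure DP against all measurements needs some randomization.

The closest setting is that of Saxena et al. (2024). Using the Fourier description of encoders (Schuld et al., 2021), they identify input smoothing with dephasing. Their bound is the total variation distance of the underlying Gaussians, which does not give pure DP.

**Exponential Sums and Numerical Ranges.** For polynomials $q$ of degree below $N$, the largest mean of a density proportional to $|q(z)|^2e^{-z^2/2}$ is $h_N$. This goes back to Chebyshev (Szegő, 1975, §7.72). We prove that the same value holds for sums of $N$ exponentials with arbitrary real frequencies.

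For such sums, Theorem 1 of Erdélyi et al. (2020) implies a bound of about $6\sqrt{2N}$. They do not discuss privacy, but combined with our reduction their theorem would give Theorem 4.1 with a constant more than four times larger. Zhang (2026) studies the related problem of extrapolation from an interval.

Our matrix inequality belongs with those of Henrici (1962), from whom we take the use of the Schur form together with the self-commutator, and of Haagerup and de la Harpe (1992). Its proof tracks traces of resolvents, in the spirit of Batson et al. (2012).

## 4. Hybrid Mechanism without Quantum Noise

We first recall the mechanism and then state its privacy guarantees. Appendix B contains all proofs.

### 4.1 Mechanism Overview

Following Ngo et al. (2026), let $\mathcal M=f_{\rm mea}\circ f^{(\eta)}_{\rm dep}\circ f_{\rm enc}\circ f_{\rm par}\circ f_{\rm cdp}$. The trained parameters are fixed, and privacy refers to the input $x$.

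**Classical Noise Function.** $f_{\rm cdp}(x)=x+\sigma\mathbf Z$, where $\mathbf Z\sim\mathcal N(0,I)$.

**Linear Transformation.** $f_{\rm par}(x)=Wx+b$, where $W$ has rows $w_1,\dots,w_n$.

**Quantum Encoding Function.** $f_{\rm enc}$ prepares $|\psi_y\rangle=\prod_{j=1}^ne^{-iy_jH_j}|0\rangle^{\otimes n}$, with Hermitian generators $H_j$ that need not commute. We also allow fixed unitaries between the factors. A *rotation encoder* is one in which every $H_j$ has at most two distinct eigenvalues. The *RX encoder* is the case $H_j=X_j/2$.

**Measurement Function.** $f_{\rm mea}$ is an arbitrary POVM.

Write $\psi(x)=\psi_{Wx+b}$. The effect $E$ then has probability

$$P_E(x)=(1-\eta)\,\mathbb E\,g_E(x+\sigma\mathbf Z)+\eta\operatorname{Tr}[E]/d,\qquad g_E(x)=\langle\psi(x)|E|\psi(x)\rangle.\tag{2}$$

We take $\eta=0$ until Section 4.3. All upper bounds remain valid for $\eta>0$, since the channel can be absorbed into the POVM.

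Expanding each gate in its spectral projections gives

$$\psi(x)=\sum_{\xi\in\Xi}e^{i\xi\cdot x}v_\xi\tag{3}$$

for a finite set $\Xi\subset\mathbb R^{d_X}$. The mechanism has *at most $N$ frequencies* if (3) holds with $|\Xi|\le N$. We can always take $N=\prod_j|\operatorname{spec}H_j|$. For rotation encoders, and for commuting generators with no interleaved gates, we can take $N=d$ whatever the weights are. We assume $N\ge2$.

One RX gate with a scalar input shows the effect. With $s=\sigma|w|$, the outcome $0$ has probability $\frac12(1+e^{-s^2/2}\cos(wx+b))$, and its slope is $s/\sqrt{e^{s^2}-1}<1$. As $w\to0$ the averaged state becomes pure, but it also depends less on $x$, and the two effects balance.

### 4.2 Differential Privacy Bound

#### 4.2.1 First Analysis: Removing the Failure Probability

The balance persists for any number of frequencies. The proof has two steps. First, translation acts on exponential sums through an $N\times N$ matrix $A$ with imaginary spectrum and $AA^\dagger-A^\dagger A\preceq I$. Second, every such matrix satisfies $A+A^\dagger\preceq h_NI$.

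**Theorem 4.1 (Pure Privacy from the Encoder).** *Every mechanism with at most $N$ frequencies satisfies $\Lambda(\mathcal M)\le h_N$. In particular, it is $(\varepsilon,0)$-DP with*

$$\varepsilon=h_N\Delta/\sigma .$$

*The supremum of $\Lambda(\mathcal M)$ over these mechanisms is $h_N$. For the $n$-qubit RX encoder, the supremum over weights and two-outcome POVMs is $h_{2^n}$.*

This determines the necessary noise up to an additive term that does not depend on $\varepsilon$.

**Corollary 4.2.** *Let $0<\varepsilon<h_N^2/2$. The infimum $\sigma^*$ of the widths that make every mechanism with at most $N$ frequencies $(\varepsilon,0)$-DP satisfies*

$$\frac{h_N\Delta}{\varepsilon}-\frac{\Delta}{h_N}\le\sigma^*\le\frac{h_N\Delta}{\varepsilon}.$$

The robustness certificate of Lecuyer et al. (2019) also loses its additive term.

**Corollary 4.3.** *Suppose that $\mathcal M$ has at most $N$ frequencies, and let $p_1>p_2$ be its two largest class probabilities at $x$. The most likely class is unchanged at every $x'$ with $\|x'-x\|_2<\frac{\sigma}{2h_N}\ln\frac{p_1}{p_2}$.*

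#### 4.2.2 Second Analysis: The Privacy Loss at Every Sensitivity

Put $t=\Delta/\sigma$. Let $\varepsilon_N^*(t)$ be the least $\varepsilon$ for which every mechanism with at most $N$ frequencies is $(\varepsilon,0)$-DP. The linear bound is accurate for small $t$. For large $t$, a comparison with the Gaussian Unitary Ensemble shows that the loss grows only logarithmically.

**Theorem 4.4 (Optimal Privacy Loss).** *For $t>0$, define*

$$S_N(t)=\sum_{j=1}^{N-1}\binom N{j+1}\frac{t^{2j}}{j!},\qquad u_N(t)=\min\Big\{h_Nt,\ 2\operatorname{arsinh}\tfrac12\sqrt{S_N(t)}\Big\}.$$

*Then*

$$u_N(t)-\min\{t^2/2,\ \ln N\}\le\varepsilon_N^*(t)\le u_N(t).$$

*For $N\le3$, $\varepsilon^*_N(t)=u_N(t)$. As $N\to\infty$, $\varepsilon_N^*(t)=\big(1-O(\sqrt{\ln N/N})\big)u_N(t)$ uniformly in $t$.*

For one rotation gate, the exact worst-case loss is therefore $2\operatorname{arsinh}(\Delta/(2\sigma))$.

#### 4.2.3 Third Analysis: Conditioning of the Linear Layer

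The extremal weights in Theorem 4.1 make all qubits read the same feature. Suppose instead that the rows of $W$ are linearly independent. Let $\kappa$ be the ratio of the largest to the smallest singular value of $W$ after its rows are scaled to unit length. We also allow $m$ shots that share one draw of the Gaussian noise, so that the POVM acts on $\psi_y^{\otimes m}$.

**Theorem 4.5 (Well-Conditioned Weights).** *For a rotation encoder with $m$ shots,*

$$\Lambda(\mathcal M)\le\kappa\sqrt n\,h_{m+1}.$$

*For the RX encoder, the supremum over all POVMs and all $W$ with nonzero orthogonal rows is $\sqrt n\,h_{m+1}$. For one shot, every rotation encoder satisfies*

$$\Lambda(\mathcal M)\le\sqrt n\,\min\big\{\kappa,\ \sqrt{6\ln(2\kappa^2)}\big\}.$$

With independent rows, a slope of order $2^{n/2}$ thus requires a doubly exponential condition number. Also, since $h_{m+1}\le2\sqrt m$, the cost of $m$ shots with shared noise grows as $\sqrt m$. Basic composition with fresh noise would give a factor $m$.

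### 4.3 Effect of Depolarizing Noise

Let $\Lambda^*(n,\eta)$ be the supremum of the one-shot slope over all $n$-qubit rotation encoders, weights and POVMs. Theorem 4.1 gives $\Lambda^*(n,0)=h_d$.

**Theorem 4.6 (Optimal Slope under Depolarization).** *Let $0<\eta\le1/2$ and $\ell=\sqrt{2\ln(d/\eta)}$. Then*

$$\Lambda^*(n,\eta)\le\min\{h_d,\ell\}.$$

*There are absolute constants $c>0$ and $n_0$ such that $\Lambda^*(n,\eta)\ge c\min\{h_d,\ell\}$ for $n\ge n_0$. If $n\to\infty$ and $\ln(1/\eta)=o(d)$, then $\Lambda^*(n,\eta)/\ell\to1$.*

The upper bound $\ell$ is essentially a differential form of (1). The new parts are the cap $h_d$ and the matching lower bounds. For fixed $\eta$, the optimal slope is asymptotic to $\sqrt{2\ln2}\,\sqrt n\approx1.18\sqrt n$. For large $n$, orthogonal weights without quantum noise therefore have a smaller worst-case slope than unconstrained weights with any fixed $\eta\le1/2$.

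## 5. Numerical Evaluation

The table lists the ratio $\sigma/\Delta$ that each bound requires for $\varepsilon=1$ and one shot. The entries are evaluations of formulas, and no model was trained. The last two columns use the exact Gaussian curve of Balle and Wang (2018), with and without (1).

| $n$ | Any $W$, $\eta=0$, $\delta=0$ | Orthogonal rows, $\eta=0$, $\delta=0$ | `HYPER-Q`, $\eta=0.1$, $\delta'=10^{-5}$ | Gaussian alone, $\delta=10^{-5}$ |
|---|---|---|---|---|
| 1 | 1.00 | 1.00 | 1.10 | 3.73 |
| 2 | 2.33 | 1.41 | 1.35 | 3.73 |
| 5 | 10.1 | 2.24 | 2.04 | 3.73 |
| 10 | 63.3 | 3.16 | 3.01 | 3.73 |

At these sizes, orthogonal rows give pure DP with less noise than the Gaussian mechanism needs for $\delta=10^{-5}$. They need at most about 10% more noise than `HYPER-Q`, and they incur no depolarization error.

## 6. Conclusion

The encoder of a hybrid quantum model turns Gaussian input noise into a pure privacy guarantee, and the optimal constant is a Hermite zero.

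The results require the layer between the noise and the encoder to be affine (Appendix A.2). They cover the model that Ngo et al. define and analyze. They cover the convolutional network in their experiments only if the noise is injected, and $\Delta$ is measured, after the last nonlinearity. Our lower bounds use rare outcomes and concern pure DP only.

Two points remain open. For $N\ge4$ we have determined $\varepsilon_N^*(t)$ only up to the gap in Theorem 4.4, and we conjecture that the polynomial lower bound (7) is exact. We also have not shown that the dependence on $\kappa$ in Theorem 4.5 is optimal.

## Impact Statement

These guarantees protect the input of a fixed model under exact Gaussian sampling. They do not protect the data on which its weights were trained.

# Appendix

## A. Additional Background

### A.1 Notation and Classical Formulas

Let $Z\sim\mathcal N(0,1)$, with density $\gamma$. For functions on $\mathbb R$, put $\langle f,g\rangle=\mathbb E\,\overline{f(Z)}g(Z)$, with norm $\|\cdot\|$. A change of variables gives

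$$\|f(\cdot+t)\|^2=\mathbb E\big[e^{tZ-t^2/2}|f(Z)|^2\big].\tag{4}$$

Let $\mathcal E_N$ be the union of the spaces $\mathcal V=\operatorname{span}\{e^{i\omega_1z},\dots,e^{i\omega_Nz}\}$ over all distinct real $\omega_1,\dots,\omega_N$. Write $V(z)=\prod_{j<k}(z_k-z_j)$ for the Vandermonde product. Appendix B.2 uses three classical facts.

**(F1)** (Harish-Chandra, 1957; Itzykson and Zuber, 1980.) Let $B,\Gamma$ be Hermitian $N\times N$ matrices with eigenvalues $\beta$ and $z$, and let $U$ be a Haar unitary. For a constant $c_N>0$,

$$\det[e^{i\beta_jz_k}]=c_N\,V(i\beta)\,V(z)\,\mathbb E_U\,e^{i\operatorname{Tr}[UBU^\dagger\Gamma]}.$$

**(F2)** (Mehta, 2004, Chapter 3.) A GUE matrix $\Gamma$, with density proportional to $e^{-\operatorname{Tr}\Gamma^2/2}$, is unitarily invariant. Its eigenvalues have density proportional to $V(z)^2\prod_j\gamma(z_j)$, and $\mathbb E\,e^{i\operatorname{Tr}[B\Gamma]}=e^{-\operatorname{Tr}B^2/2}$ for Hermitian $B$.

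**(F3)** (Hermite–Genocchi formula.) A divided difference of order $j$ of a smooth $f:\mathbb R\to\mathbb C$ is an average of values of $f^{(j)}/j!$.

### A.2 Why the Layer Must Be Affine

Take $\sigma=1$ and one RX gate with angle $y=\max\{x,0\}$. The outcome $1$ has probability $P(x)=\int_0^\infty\sin^2(u/2)\gamma(u-x)\,du$. For $t>0$ this gives $P(x+t)\ge e^{-tx-t^2/2}P(x)$. The ratio is unbounded as $x\to-\infty$, so one ReLU unit destroys pure DP.

## B. Technical Proofs

Rescaling $x$ and $W$, we assume $\sigma=1$ throughout.

### B.1 Proof of Theorem 4.1 and Supporting Lemmas

We first reduce the privacy analysis to one real variable.

**Lemma B.1.** *Suppose that $\|f(\cdot+t)\|^2\le e^\varepsilon\|f\|^2$ for all $f\in\mathcal E_N$. Then every mechanism with at most $N$ frequencies satisfies $P_E(x+tv)\le e^\varepsilon P_E(x)$ for all $E$, all $x$ and all unit vectors $v$.*

*Proof.* Write $E=\sum_l|\phi_l\rangle\langle\phi_l|$ and $\mathbf Z=Zv+\mathbf Z_\perp$, where $Z$ and $\mathbf Z_\perp$ are independent. For fixed $\mathbf Z_\perp$, the function $f_l(z)=\langle\phi_l|\psi(x+\mathbf Z_\perp+zv)\rangle$ lies in $\mathcal E_N$ by (3). Moreover,

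$$P_E(x)=\mathbb E\sum_l\|f_l\|^2,\qquad P_E(x+tv)=\mathbb E\sum_l\|f_l(\cdot+t)\|^2 .$$

Apply the hypothesis to each term. ∎

Fix a space $\mathcal V$ as in Appendix A.1, and let $A:\mathcal V\to\mathcal V$ be differentiation. Its eigenvalues are the $i\omega_j$, and $e^{tA}f=f(\cdot+t)$.

**Lemma B.2.** $AA^\dagger-A^\dagger A\preceq I$.

*Proof.* Gaussian integration by parts gives $\langle f',g\rangle=\langle f,zg-g'\rangle$. Hence, for $g\in\mathcal V$, $A^\dagger g$ is the orthogonal projection of $zg-g'$ onto $\mathcal V$. Using the same identity twice,

$$\|zg-g'\|^2=\langle(zg-g')',g\rangle=\|g\|^2+\langle zg'-g'',g\rangle=\|g\|^2+\|g'\|^2 .$$

Therefore $\|A^\dagger g\|^2\le\|g\|^2+\|Ag\|^2$. ∎

The next lemma is the central step.

**Lemma B.3.** *Let $A$ be an $N\times N$ matrix whose eigenvalues have nonpositive real parts, and suppose that $AA^\dagger-A^\dagger A\preceq I$. Then $A+A^\dagger\preceq h_NI$.*

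*Proof.* By Schur's theorem we may assume that $A$ is upper triangular. Let $A_k$ be its leading $k\times k$ block, and put $Q_k=A_k+A_k^\dagger$. Then

$$Q_{k+1}=\begin{pmatrix}Q_k&a_k\\a_k^\dagger&-c_k\end{pmatrix},$$

where $a_k$ consists of the first $k$ entries of column $k+1$ of $A$, and $c_k=-2\operatorname{Re}A_{k+1,k+1}\ge0$.

*Step 1: the new column has bounded coordinates.* The leading $k\times k$ block of $AA^\dagger-A^\dagger A$ is $[A_k,A_k^\dagger]+CC^\dagger$, where $C$ is the upper right $k\times(N-k)$ block of $A$. Since $a_k$ is a column of $C$,

$$a_ka_k^\dagger\preceq I-[A_k,A_k^\dagger]=I-[A_k,Q_k].$$

Let $u_{k,1},\dots,u_{k,k}$ be an orthonormal eigenbasis of $Q_k$, with eigenvalues $\mu_{k,j}$. The commutator $[A_k,Q_k]$ has zero diagonal in this basis. Hence

$$\alpha_{k,j}:=|u_{k,j}^\dagger a_k|^2\le1.\tag{5}$$

*Step 2: two recursions.* Fix $L>\max\{\|Q_N\|,h_N\}$. Then $L$ exceeds every $\mu_{k,j}$ and every zero $\hat\mu_{k,j}$ of $\mathrm{He}_k$, for $k\le N$. Near $s=0$, define

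$$G_k(s)=\sum_j\frac1{L-s-\mu_{k,j}},\qquad F_k(s)=\sum_j\frac{\alpha_{k,j}}{L-s-\mu_{k,j}},\qquad\hat G_k(s)=\sum_j\frac1{L-s-\hat\mu_{k,j}},$$

all three being zero for $k=0$. Their Taylor coefficients are nonnegative. Write $F\ll G$ if every Taylor coefficient of $F$ is at most the corresponding coefficient of $G$. By (5), $F_k\ll G_k$.

With $\lambda=L-s$, the Schur complement formula and the Hermite recursion give

$$\det(\lambda-Q_{k+1})=\det(\lambda-Q_k)\,(\lambda+c_k-F_k(s)),\qquad\mathrm{He}_{k+1}(\lambda)=\mathrm{He}_k(\lambda)\,(\lambda-\hat G_k(s)).$$

The second identity at $s=0$ shows that $\hat G_k(0)<L$ for $k<N$. Applying $-\frac{d}{ds}\ln$ to both identities,

$$G_{k+1}=G_k+\frac{1+F_k'}{L+c_k-s-F_k},\qquad\hat G_{k+1}=\hat G_k+\frac{1+\hat G_k'}{L-s-\hat G_k}.$$

*Step 3: comparison.* We show by induction that $G_k\ll\hat G_k$. The case $k=0$ is trivial. If the claim holds for some $k<N$, then $F_k\ll\hat G_k$ and $F_k'\ll\hat G_k'$. Also,

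$$\frac1{L+c_k-s-F_k}=\sum_{r\ge0}\frac{(s+F_k)^r}{(L+c_k)^{r+1}}\ll\sum_{r\ge0}\frac{(s+\hat G_k)^r}{L^{r+1}}=\frac1{L-s-\hat G_k}.$$

Both series converge uniformly near $0$, because $0\le F_k(0)\le\hat G_k(0)<L$. Sums and products of series with nonnegative coefficients preserve $\ll$, so $G_{k+1}\ll\hat G_{k+1}$.

Finally, the coefficients of $s^r$ in $G_N\ll\hat G_N$ give

$$(L-\lambda_{\max}(Q_N))^{-r-1}\le N(L-h_N)^{-r-1}.$$

Taking $(r+1)$-th roots and letting $r\to\infty$ yields $\lambda_{\max}(Q_N)\le h_N$. ∎

**Remark.** For an arbitrary non-normal $A$, put $\tau=\lambda_{\max}(AA^\dagger-A^\dagger A)>0$. Apply the lemma to $(e^{i\vartheta}A-r_\vartheta I)/\sqrt\tau$ for every angle $\vartheta$, where $r_\vartheta$ is the largest real part of an eigenvalue of $e^{i\vartheta}A$. This compares the support functions of the numerical range and of the spectrum, and gives contribution (iv). Equality holds for differentiation on polynomials of degree below $N$. In that case $\tau=1$, the spectrum is $\{0\}$, and $A+A^\dagger$ is the Jacobi matrix of $\mathrm{He}_N$.

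For the lower bounds we let the frequencies collide. Polynomials are well-known limits of exponential sums (see Erdélyi et al., 2020), and binary weights are a known way to obtain exponentially many frequencies (Kordzanganeh et al., 2023).

**Lemma B.4.** *Let $q\ne0$ be a polynomial of degree below $N$, and put $q_\omega(z)=q\big((e^{i\omega z}-1)/(i\omega)\big)$ for $\omega>0$. There are a mechanism with at most $N$ frequencies and an effect $E$ such that $g_E(x)$ is a positive multiple of $|q_\omega(x_1)|^2$. If $N=2^n$, the $n$-qubit RX encoder suffices. For every $t$, $\|q_\omega(\cdot+t)\|\to\|q(\cdot+t)\|$ as $\omega\to0$.*

*Proof.* We have $e^{-iyX/2}|0\rangle=e^{-iy/2}(|+\rangle+e^{iy}|-\rangle)/\sqrt2$. With $y_j=2^{j-1}\omega x_1$, the RX encoder therefore prepares, up to a global phase,

$$\sum_{l=0}^{N-1}e^{il\omega x_1}v_l ,$$

where $N=2^n$ and the $v_l$ are orthogonal vectors of norm $2^{-n/2}$. For general $N$, take $2^n\ge N$ and use only one gate. Let $y_1=\omega x_1$, and let $H_1$ have eigenvalues $0,-1,\dots,-(N-1)$, with no eigenspace orthogonal to the initial state. The state has the same form, with nonzero orthogonal $v_l$.

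The function $q_\omega(z)$ is a linear combination of the $e^{il\omega z}$ with $0\le l<N$. Hence $|\langle\phi|\psi(x)\rangle|$ is a positive multiple of $|q_\omega(x_1)|$ for some unit vector $\phi$. Take $E=|\phi\rangle\langle\phi|$. The limit follows from dominated convergence, since $|e^{i\omega z}-1|\le\omega|z|$. ∎

**Proof of Theorem 4.1.** For $f\in\mathcal V$, put $f_t=e^{tA}f$. Lemmas B.2 and B.3 give

$$\tfrac{d}{dt}\|f_t\|^2=\langle f_t,(A+A^\dagger)f_t\rangle\le h_N\|f_t\|^2 .$$

Integrating, and reflecting $z\mapsto-z$ for negative $t$, we obtain

$$\|f(\cdot+t)\|^2\le e^{h_N|t|}\|f\|^2\qquad(f\in\mathcal E_N).\tag{6}$$

Lemma B.1 now gives $\Lambda(\mathcal M)\le h_N$.

Conversely, Lemma B.4 gives

$$\varepsilon_N^*(t)\ge\varepsilon_N^{\rm poly}(t):=\max_{q\ne0,\ \deg q<N}\ln\frac{\|q(\cdot+t)\|^2}{\|q\|^2}.\tag{7}$$

Take $q=\mathrm{He}_N(z)/(z-h_N)$. Orthogonality gives $\mathbb E[(Z-h_N)q(Z)^2]=\langle\mathrm{He}_N,q\rangle=0$, so the density $q^2\gamma/\|q\|^2$ has mean $h_N$. By (4) and Jensen's inequality,

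$$\ln\frac{\|q(\cdot+t)\|^2}{\|q\|^2}\ge h_Nt-\frac{t^2}2.\tag{8}$$

The slopes of the mechanisms in Lemma B.4 thus have supremum at least $h_N-t/2$ for every $t>0$. Let $t\to0$. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 4.1. If a width $\sigma$ suffices, then (7) and (8) give $h_Ns-s^2/2\le\varepsilon$ for all $0\le s\le\Delta/\sigma$. Hence $\Delta/\sigma\le h_N-\sqrt{h_N^2-2\varepsilon}$, and

$$\frac\sigma\Delta\ge\frac{h_N+\sqrt{h_N^2-2\varepsilon}}{2\varepsilon}\ge\frac{h_N}\varepsilon-\frac1{h_N}.\qquad∎$$

**Proof of Corollary 4.3.** Put $a=h_N\|x'-x\|_2/\sigma$. At $x'$, the leading class has probability at least $e^{-a}p_1$, and every other class has probability at most $e^ap_2$. The hypothesis says that $e^{-a}p_1>e^ap_2$. ∎

### B.2 Proof of Theorem 4.4 and Supporting Lemmas

Fix $t>0$. Let $T=e^{tA}$ be translation on $\mathcal V$, and put $K=T^\dagger T$. We bound the largest eigenvalue of $K$ through its trace.

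**Lemma B.5.** $\operatorname{Tr}K\le N+S_N(t)$.

*Proof.* Put $s(z)=\sum_{j=1}^Ne^{tz_j-t^2/2}$, and write $s(\Gamma)$ for its value at the eigenvalues of $\Gamma$. Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal V$. The determinant $D(z)=\det[e^{i\omega_jz_k}]$ is a nonzero multiple of $\det[e_j(z_k)]$. Expanding the latter and using orthonormality and (4), we get, for $z\sim\mathcal N(0,I_N)$,

$$\operatorname{Tr}K=\sum_j\|e_j(\cdot+t)\|^2=\frac{\mathbb E[s(z)|D(z)|^2]}{\mathbb E|D(z)|^2}.$$

Let $\Omega=\operatorname{diag}(\omega_j)$ and $B=U\Omega U^\dagger-U'\Omega U'^\dagger$, with independent Haar unitaries $U,U'$. By (F1), $|D(z)|^2$ is a constant multiple of $V(z)^2\,\mathbb E_B\,e^{i\operatorname{Tr}[B\Gamma]}$ for any Hermitian $\Gamma$ with eigenvalues $z$. By (F2), with $\Gamma$ a GUE matrix,

$$\operatorname{Tr}K=\frac{\mathbb E_B\,\mathbb E_\Gamma\big[s(\Gamma)e^{i\operatorname{Tr}[B\Gamma]}\big]}{\mathbb E_B\,e^{-\operatorname{Tr}B^2/2}}.\tag{9}$$

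Now fix a Hermitian $B$ with distinct eigenvalues $\beta_j$. Unitary invariance, (F1), (F2) and the antisymmetry of $V$ give

$$\mathbb E_\Gamma\big[s(\Gamma)e^{i\operatorname{Tr}[B\Gamma]}\big]=\frac{c_N'}{V(i\beta)}\,\mathbb E\big[s(z)V(z)e^{i\beta\cdot z}\big].$$

The same identity holds, with the same constant, when $s$ is replaced by $1$.

For $u\in\mathbb C^N$ we have $\mathbb E[V(z)e^{u\cdot z}]=e^{u\cdot u/2}\,\mathbb EV(z+u)=e^{u\cdot u/2}V(u)$. The last step holds because $\mathbb EV(z+u)-V(u)$ is an antisymmetric polynomial of degree less than that of $V$, and so vanishes. The case $s=1$ now shows that $c_N'=1$. Taking $u$ to be $i\beta$ with $t$ added to one coordinate, we obtain the external-source formula of Brézin and Hikami (1996):

$$\mathbb E_\Gamma\big[s(\Gamma)e^{i\operatorname{Tr}[B\Gamma]}\big]=e^{-\operatorname{Tr}B^2/2}R(\beta),\qquad R(\beta)=\sum_je^{it\beta_j}\prod_{l\ne j}\Big(1+\frac t{i(\beta_j-\beta_l)}\Big).$$

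Expanding the products,

$$R(\beta)=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}(-it)^{|J|-1}\sum_{j\in J}\frac{e^{it\beta_j}}{\prod_{l\in J\setminus\{j\}}(\beta_j-\beta_l)}.$$

The inner sum is a divided difference of order $|J|-1$ of $x\mapsto e^{itx}$. By (F3), its modulus is at most $t^{|J|-1}/(|J|-1)!$. Therefore $|R(\beta)|\le N+S_N(t)$, and

$$\big|\mathbb E_\Gamma[s(\Gamma)e^{i\operatorname{Tr}[B\Gamma]}]\big|\le(N+S_N(t))\,e^{-\operatorname{Tr}B^2/2}.$$

This extends to all Hermitian $B$ by continuity. Substituting into (9) completes the proof. ∎

**Lemma B.6.** *If $e^\varepsilon$ is the largest eigenvalue of $K$, then $4\sinh^2(\varepsilon/2)\le\operatorname{Tr}K-N$, with equality for $N\le3$. The same holds when $\mathcal V$ is replaced by the polynomials of degree below $N$, and in that case $\operatorname{Tr}K=N+S_N(t)$.*

*Proof.* The antiunitary map $f(z)\mapsto\overline{f(-z)}$ preserves both spaces and conjugates $T$ to $T^{-1}$. Hence the multiset $\{\lambda_j\}$ of eigenvalues of $K$ is invariant under inversion, and

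$$\operatorname{Tr}K-N=\tfrac12\sum_j(\lambda_j+\lambda_j^{-1}-2).$$

All terms are nonnegative, and the eigenvalues $e^{\pm\varepsilon}$ together contribute $4\sinh^2(\varepsilon/2)$. For $N\le3$, any remaining eigenvalue equals $1$.

For polynomials, use $\mathrm{He}_k(z+t)=\sum_j\binom kjt^j\,\mathrm{He}_{k-j}(z)$ and $\|\mathrm{He}_k\|^2=k!$. These give

$$\operatorname{Tr}K=\sum_{k<N}\sum_{j\le k}\binom kj\frac{t^{2j}}{j!}=N+S_N(t).\qquad∎$$

**Proof of Theorem 4.4.** By (6) and Lemmas B.5 and B.6, $\|f(\cdot+t)\|^2\le e^{u_N(t)}\|f\|^2$ on $\mathcal E_N$. Since $u_N$ is increasing, Lemma B.1 gives $\varepsilon^*_N(t)\le u_N(t)$.

For the lower bound we use (7). First, (8) gives $\varepsilon_N^{\rm poly}(t)\ge u_N(t)-t^2/2$. Second, the trace formula for polynomials in Lemma B.6 gives

$$e^{u_N(t)}\le2+S_N(t)\le N+S_N(t)\le Ne^{\varepsilon_N^{\rm poly}(t)} .$$

For $N\le3$, the equality case of that lemma gives $\varepsilon_N^{\rm poly}(t)=2\operatorname{arsinh}\frac12\sqrt{S_N(t)}\ge u_N(t)$.

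Finally, put $t_0=\sqrt{2\ln N}<2h_N$ and $\tau=\min\{t,t_0\}$. The gap is at most $\tau^2/2$, while $u_N(t)\ge\varepsilon_N^*(\tau)\ge\tau(h_N-t_0/2)$. The relative gap is therefore at most $t_0/(2h_N-t_0)=O(\sqrt{\ln N/N})$. ∎

### B.3 Proof of Theorem 4.5 and Supporting Lemmas

Let $\hat W$ be $W$ with its rows normalized, and let $s_{\min}$ be its smallest singular value. The noise in the angles has covariance $\Sigma=WW^\top$. With $\Sigma_0=s_{\min}^2\operatorname{diag}(\|w_j\|_2^2)$,

$$\Sigma_0\preceq\Sigma\preceq\kappa^2\Sigma_0 .$$

Let $g(y)=\langle\psi_y^{\otimes m}|E|\psi_y^{\otimes m}\rangle$, which we may assume is not identically zero. For a covariance $C$, write $g_C(y)=\mathbb E\,g(y+\zeta)$ with $\zeta\sim\mathcal N(0,C)$. Then $P_E(x)=g_\Sigma(Wx+b)$.

**Lemma B.7.** *For $m=1$, $g_{2\Sigma}\le2^n\kappa^{3n}g_\Sigma$.*

*Proof.* As a function of one angle, $g$ has the form $a+a'\cos(\omega y_j+\varphi)$ with $a\ge|a'|$. Averaging over the other angles preserves this form. Smoothing it with variance $\nu$ gives

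$$e^{-\omega^2\nu/2}\big(a+a'\cos(\omega y_j+\varphi)\big)+a\big(1-e^{-\omega^2\nu/2}\big).$$

Both terms are nonnegative. If $\nu$ is multiplied by $\lambda\ge1$, the first term does not increase, and by concavity the second grows by a factor of at most $\lambda$. Treating one angle at a time, we get $g_{\lambda\Sigma_0}\le\lambda^ng_{\Sigma_0}$.

If $C\preceq C'$, comparing the Gaussian densities pointwise gives $g_C\le\sqrt{\det C'/\det C}\;g_{C'}$. Hence

$$g_{2\Sigma}\le\sqrt{\frac{\det(\kappa^2\Sigma_0)}{\det\Sigma}}\;g_{2\kappa^2\Sigma_0}\le\sqrt{\frac{\det(\kappa^2\Sigma_0)}{\det\Sigma}}\,(2\kappa^2)^n\sqrt{\frac{\det\Sigma}{\det\Sigma_0}}\;g_\Sigma=2^n\kappa^{3n}g_\Sigma .\qquad∎$$

**Proof of Theorem 4.5.** *The bound for $m$ shots.* As a function of $y_j$ alone, each amplitude of $\psi_y^{\otimes m}$ lies in $\mathcal E_{m+1}$. Split the noise into independent parts with covariances $\Sigma_0$ and $\Sigma-\Sigma_0$, and condition on everything except the $j$-th coordinate of the first part. By (6), moving $y_j$ by $a$ changes $\ln g_\Sigma$ by at most $h_{m+1}|a|/(s_{\min}\|w_j\|_2)$. Moving the angles one at a time,

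$$|\ln P_E(x+v)-\ln P_E(x)|\le\frac{h_{m+1}}{s_{\min}}\|\hat Wv\|_1\le\kappa\sqrt n\,h_{m+1}\|v\|_2 .$$

*Sharpness.* Take $y_j=\omega x_j$ and $q=\mathrm{He}_{m+1}(z)/(z-h_{m+1})$. The $m$ copies of qubit $j$ are in a state of the form used in Lemma B.4, with $N=m+1$. A product effect therefore makes $g$ proportional to $\prod_j|q_\omega(x_j)|^2$. Compare $x=0$ with the point whose first $n$ coordinates equal $t/\sqrt n$ and whose others vanish. As $\omega\to0$, the logarithm of the probability ratio tends to at least $\sqrt n\,h_{m+1}t-t^2/2$, by (8). Divide by $t$ and let $t\to0$.

*The logarithmic bound.* Let $m=1$ and fix $y$. Let $\zeta\in\mathbb R^n$ have density proportional to $g(y+\Sigma^{1/2}\zeta)e^{-\|\zeta\|_2^2/2}$. Differentiating the Gaussian density gives $\nabla\ln g_\Sigma(y)=\Sigma^{-1/2}\mathbb E\zeta$. Since $W^\top\Sigma^{-1/2}$ is an isometry, $\|\nabla\ln P_E(x)\|_2=\|\mathbb E\zeta\|_2$ at $y=Wx+b$. By Jensen's inequality and Lemma B.7,

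$$e^{\|\mathbb E\zeta\|_2^2/4}\le\mathbb E\,e^{\|\zeta\|_2^2/4}=2^{n/2}\,\frac{g_{2\Sigma}(y)}{g_\Sigma(y)}\le(2\kappa^2)^{3n/2}.$$

Thus $\Lambda(\mathcal M)^2\le6n\ln(2\kappa^2)$. ∎

### B.4 Proof of Theorem 4.6 and Supporting Lemmas

The lower bound leaves some qubits idle. They dilute the contribution of the maximally mixed state to a rank-one effect without weakening the signal.

**Lemma B.8.** *Let $0<\eta\le1/2$ and $0<\theta\le1/2$, and suppose that $2\ell^2/\theta^4\le d$. Then*

$$\Lambda^*(n,\eta)\ge(1-\theta)^2\ell-\frac{\ln(121\,\ell^2/\theta^6)}{\theta\ell}.$$

*Proof.* Note that $\ell>1$ and $\eta/d=e^{-\ell^2/2}$. Choose the least $k$ with $M:=2^k-1\ge\ell^2/(2\theta^4)$. Then $2^k\le2\ell^2/\theta^4$, so $k\le n$.

Use the RX encoder with a scalar input, taking $y_j=2^jx/\ell$ for $j\le k$ and $y_j=0$ otherwise. Up to a phase, the state is $2^{-k/2}\sum_{l=0}^Me^{2ilx/\ell}\chi_l$ with orthonormal $\chi_l$. The vector $\phi=2^{-M}\sum_l\binom Ml\chi_l$ has norm at most $1$, and $E=|\phi\rangle\langle\phi|$ gives

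$$g_E(x)=2^{-k}\cos^{2M}(x/\ell).$$

We first bound $P_E(\ell)$ from above. If $|Z|<(1-\theta^2)\ell$, then $(\ell+Z)/\ell\in(\theta^2,2)$. On this interval $|\cos|\le\cos(\theta^2)\le e^{-\theta^4/2}$, so $g_E(\ell+Z)\le e^{-\ell^2/2}$. Using (2) and $\Pr[|Z|\ge a]\le e^{-a^2/2}$,

$$P_E(\ell)\le3e^{-(1-\theta^2)^2\ell^2/2}.$$

Next, for $0\le x\le\theta^2/2$ we have $\cos^{2M}(x/\ell)\ge1-Mx^2/\ell^2\ge1/2$, so $g_E(x)\ge\theta^4/(4\ell^2)$. On this interval, the density of $(1-\theta)\ell+Z$ is at least $\gamma((1-\theta)\ell)$. Since $1-\eta\ge1/2$,

$$P_E((1-\theta)\ell)\ge\frac{\theta^6}{16\sqrt{2\pi}\,\ell^2}\,e^{-(1-\theta)^2\ell^2/2}.$$

Now $(1-\theta^2)^2-(1-\theta)^2\ge2\theta(1-\theta)^2$ and $48\sqrt{2\pi}<121$. The logarithm of the ratio of the two probabilities is therefore at least $\theta(1-\theta)^2\ell^2-\ln(121\,\ell^2/\theta^6)$. Divide by the distance $\theta\ell$. ∎

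**Proof of Theorem 4.6.** The bound $h_d$ is Theorem 4.1. For the bound $\ell$, use $0\le g_E\le\operatorname{Tr}[E]$. For a unit vector $v$,

$$\partial_v\,\mathbb E\,g_E(x+\mathbf Z)=\mathbb E[(v\cdot\mathbf Z)\,g_E(x+\mathbf Z)]\le\ell\,\mathbb E\,g_E(x+\mathbf Z)+\operatorname{Tr}[E]\;\mathbb E(Z-\ell)_+ .$$

Since $\mathbb E(Z-\ell)_+\le\gamma(\ell)\le\ell\eta/d$, equation (2) gives $\partial_vP_E\le\ell P_E$. Hence $\Lambda^*(n,\eta)\le\ell$.

Suppose that $n\to\infty$ and $\ln(1/\eta)=o(d)$. Then $\ell\to\infty$ and $\ell^2=o(d)$, so Lemma B.8 eventually applies for each fixed $\theta$. It gives $\liminf\Lambda^*(n,\eta)/\ell\ge(1-\theta)^2$, and we let $\theta\to0$.

For the uniform lower bound, take $\theta=1/2$. Since $\ell^2\ge2\ln d$, Lemma B.8 gives $\Lambda^*(n,\eta)\ge\ell/8$ whenever $n$ is large and $\ell^2\le d/32$.

If instead $\ell^2>d/32$, put $\eta'=de^{-d/64}$. Then $\eta<\eta'\le1/2$ for large $n$, and $2\ln(d/\eta')=d/32$. The function $\Lambda^*(n,\cdot)$ is nonincreasing, because additional depolarization can be absorbed into the POVM. Therefore

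$$\Lambda^*(n,\eta)\ge\Lambda^*(n,\eta')\ge\tfrac18\sqrt{d/32}.$$

Since $h_d\le2\sqrt d$, the claim follows. ∎
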